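\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QS}{\hat{\mathcal{Q}}_{\mathrm{SISc}}}
\newcommand{\QP}{\hat{\mathcal{Q}}_{\mathrm{PMSc}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A short proof of screening consistency\\ for linear errors-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
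When many covariates are measured with error, marginal screening can discard most of them before a joint model is fitted. Nghiem, Hui, M\"uller and Welsh (2021) proposed two procedures for this purpose. Their main guarantee, for corrected sure independence screening, was derived from a random matrix concentration property and an iterated reduction of the dimension. We give a proof that uses only two scalar tail inequalities and one counting step. When the number $s$ of important covariates is bounded, it gives their full conclusion under fewer conditions and for a wider range of model sizes. When $s$ is unbounded, we show that their statement is false for screening sets smaller than the sample size. The same short proof then gives a replacement, with a model size of the best possible order. It also yields corrected versions of their two theorems on penalized marginal screening.
\end{abstract}

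\section{Introduction}

Gene expression data typically contain far more covariates than subjects, and every covariate is recorded with noise. Regression methods that correct for this noise are costly in high dimensions, so it is useful to remove most covariates first by looking at them one at a time. Such a step is safe if it keeps every important covariate with high probability, a property called screening consistency.

We study this property in the linear errors-in-variables (EIV) model
\begin{equation}\label{eq:model}
\by=\bX\bbeta_0+\beps,\qquad \bW=\bX+\bU .
\end{equation}
Only $\by\in\mathbb{R}^n$ and $\bW\in\mathbb{R}^{n\times p}$ are observed. The design $\bX$ is deterministic, and $\bbeta_0$ has support $\cS=\{1,\dots,s\}$ with $1\le s<p$. The entries of $\beps$ are independent and identically distributed (iid) with mean zero. The matrix $\bU$ is independent of $\beps$ and has iid centered rows, whose covariance matrix $\bm\Sigma_u$ has known diagonal $\sigma_1^2,\dots,\sigma_p^2$.

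For error-free covariates, \citet{fanlv} introduced sure independence screening and \citet{huang} studied marginal bridge regression. The proof of Fan and Lv bounds the Euclidean norm of the vector of sample marginal statistics. This shows that a fraction of the covariates can be dropped, and the argument is then iterated; \citet{ahmed} also iterate. \citet[Theorem 5]{fansong} avoid iteration for thresholded marginal likelihood estimators with random covariates. They prove uniform convergence by empirical process methods and then count the large \emph{population} coefficients. With measurement error, \citet[Theorem 4.1]{kaul} treat marginal ranking under the assumption that the important covariates have larger marginal covariances than all the others, and \citet{li} treat forward regression. \citet{nghiem} proposed corrected penalized marginal screening (PMSc) and corrected sure independence screening (SISc). Their Theorem 3, on SISc, needs no separation between important and unimportant covariates. Its proof follows the scheme of Fan and Lv, and we know of no other. All our references to that paper concern the arXiv version of April 2021; we have not compared the journal version.

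In this paper we prove the SISc guarantee in one step. If an important covariate is discarded, then each of the $d$ retained covariates has a large true marginal covariance with the outcome, and an eigenvalue bound forbids this when $d$ is large. The complete proof is Lemma~\ref{lem:tail} and the paragraph in Appendix~\ref{app:main}. It uses no random matrix bound, no spherical symmetry, no condition on the correlations of the measurement errors, and no iteration. The counting idea is that of \citet{fansong}. Applying it to the selected set, so that only a sparse eigenvalue appears, is a device from sparsity bounds for the lasso \citep{belloni}. Deviation bounds like Lemma~\ref{lem:tail} are standard for EIV models \citep{loh,kaul}. Our contribution is to show that these tools suffice for SISc, and to determine when the guarantee is true.

The second point qualifies the first. We do not prove the statement of \citet{nghiem} for unbounded $s$ and $d\le n$, because it is false there. We prove it for every bounded sequence $s$, refute it for every unbounded sequence that their conditions allow, and prove a sharp replacement for that case. Their two theorems on PMSc also need an additional condition.

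Section~\ref{sec:main} defines the procedures and states the theorems, numbered as in \citet{nghiem}. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\bX_j$ for column $j$ of $\bX$, and $\bX_T$ for the submatrix with columns in $T$. The largest eigenvalue is $\lambda_{\max}$, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. Constants never depend on $n$, $p$ or $s$.

\section{Corrected marginal screening procedures}\label{sec:main}

Put $\bmu=\bX\bbeta_0$. Both procedures depend on the data through
\[
A_j=n^{-1}\bW_j^\top\by,\qquad V_j=n^{-1}\|\bW_j\|^2-\sigma_j^2,
\]
which are unbiased for $\xi_j=n^{-1}\bX_j^\top\bmu$ and $v_j=n^{-1}\|\bX_j\|^2$. For $0<\alpha<1$ and $\lambda_n>0$, PMSc computes a minimizer $\hat\beta_j$ of
\begin{equation}\label{eq:loss}
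h_j(b)=V_jb^2-2A_jb+\lambda_n|b|^\alpha
\end{equation}
and returns $\QP=\{j:\hat\beta_j\ne0\}$. The normalization in \eqref{eq:loss} is that of \citet[Appendix A.1]{nghiem}. SISc computes $\tilde\beta_j=A_j/V_j$ and returns the set $\QS$ of the $d$ indices with largest $|\tilde\beta_j|$, or all indices if $d\ge p$. Ties, and coordinates with $V_j\le0$, may be handled in any way.

The size of the signal enters our bounds through
\[
B=1+n^{-1}\|\bmu\|^2 .
\]
It matters because $A_j$ contains the noise term $n^{-1}\bU_j^\top\bmu$, whose variance is $\sigma_j^2(B-1)/n$.

\subsection{Corrected penalized marginal bridge screening}

The conditions below, and their labels, are those of \citet{nghiem}. Call $Z$ \emph{$\sigma_*$-sub-Gaussian} if $\EE e^{uZ}\le e^{\sigma_*^2u^2/2}$ for all real $u$. We require positive constants $\sigma_*,b_0,b_1,C_1,C_2,\xi_0$ such that the following hold.
\begin{itemize}
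\item[(C1)] Each $\varepsilon_i$ is $\sigma_*$-sub-Gaussian.
\item[(C2)] Each $U_{ij}$ is $\sigma_*$-sub-Gaussian.
\item[(C3)] $b_0\le|\beta_{0k}|\le b_1$ for $k\in\cS$.
\item[(C4)] $C_1\le v_j\le C_2$ for all $j$.
\item[(C5)] $|\xi_k|\ge\xi_0$ for $k\in\cS$.
\end{itemize}
By (C3), (C4) and the triangle inequality,
\begin{equation}\label{eq:B}
B\le1+C_2b_1^2s^2 ,
\end{equation}
so $B$ is bounded whenever $s$ is. If the important columns are orthogonal, then $B=O(s)$.

\begin{theorem}\label{thm:1}
Assume (C1), (C2), (C4) and (C5). If $\lambda_n\to0$ and $B\log(2s)=o(n)$, then $\PP(\QP\supseteq\cS)\to1$.
\end{theorem}

Theorem 1 of \citet{nghiem} has $s=o(n)$ as its growth condition, which is not sufficient (Proposition~\ref{prop:pms}). Their proof in fact uses $s^2=o(n)$ together with a bound of the form $B=O(s)$, and these two imply our condition.

To exclude the unimportant covariates, put $r_n=\lambda_n^{1/(2-\alpha)}$ and consider two further conditions.
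\begin{itemize}
\item[(C6)] For some $d_0>0$ and $0\le\theta\le1/2$, $n^{-1}|\bX_j^\top\bX_k|\le d_0n^{-\theta}$ whenever $j\notin\cS$ and $k\in\cS$.
\item[(C7)] (a) $r_n\to0$ and $s=o(r_nn^\theta)$; (b) $\log\{2(p-s)\}=o(r_nn^{1/2})$.
\end{itemize}

\begin{theorem}\label{thm:2}
Assume (C1)--(C6), (C7a) and $B\log(2p)=o(nr_n^2)$. Then $\PP(\QP=\cS)\to1$. In particular, this holds under (C1)--(C7) if $B=O(s)$.
\end{theorem}

The last assertion is Theorem 2 of \citet{nghiem}, with the bound on the signal that their proof uses made explicit. Proposition~\ref{prop:pms} shows that it cannot simply be omitted.

\subsection{Corrected sure independence screening}

Let $\Lambda_d=\max_{1\le|T|\le d}\lambda_{\max}(n^{-1}\bX_T^\top\bX_T)$. Our main result holds for all $n$, $p$ and $s$.

\begin{theorem}\label{thm:3}
Assume (C1), (C2), (C4) and (C5). There are constants $K,C>0$, depending only on $\sigma_*,C_1,C_2,\xi_0$, such that $d>K\Lambda_dB$ implies
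\[
\PP(\QS\supseteq\cS)\ge1-10p\exp(-Cn/B).
\]
\end{theorem}

To compare this with Theorem 3 of \citet{nghiem}, we list their remaining conditions, in which $c_1,c_2>1$ and $c_3,c_4,D,\tau_1,\tau_2>0$ are constants.
\begin{itemize}
\item[(C8)] $p>n$, and $\log(p)/n$ converges to a constant.
\item[(C9)] (a) $\bU\bm\Sigma_u^{-1/2}$ is spherically distributed. For each of its $n\times\tilde p$ submatrices $\mathbf{Z}$ with $\tilde p\ge c_1n$, the eigenvalues of $\tilde p^{-1}\mathbf{Z}\mathbf{Z}^\top$ lie in $[1/c_2,c_2]$ with probability at least $1-e^{-Dn}$. (b) $\lambda_{\max}(\bm\Sigma_u)\le c_3n^{\tau_1}$.
\item[(C10)] $\lambda_{\max}(n^{-1}\bX^\top\bX)\le c_4n^{\tau_2}$.
\item[(C11)] $\tau_1+\tau_2+\log_ns<1$.
\end{itemize}
Our form of (C9a) implies the printed one; the counterexamples satisfy it and the theorems do not use it. Their theorem asserts that, under (C1)--(C5) and (C8)--(C11), there is some $\tilde\theta<1-\tau_1-\tau_2-\log_ns$ such that
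\begin{equation}\label{eq:claim}
d\asymp n^{1-\tilde\theta}\quad\Longrightarrow\quad
\PP(\QS\supseteq\cS)=1-O(pe^{-Cn})\ \text{ for some } C>0 .
\end{equation}
Since $\bX$ has rank at most $n$, conditions (C4) and (C10) give
\begin{equation}\label{eq:trace}
C_1p\le\operatorname{tr}(n^{-1}\bX^\top\bX)\le c_4n^{1+\tau_2}.
\end{equation}
Thus the limit in (C8) can only be zero. Also, if a negative $\tilde\theta$ is allowed, then \eqref{eq:trace} already proves the assertion, because $\tilde\theta=-1$ gives $d\ge p$ for large $n$. The intended range, stated before their theorem, is $0<\tilde\theta<1$, and we adopt it from now on.

\begin{corollary}\label{cor}
Assume (C1)--(C5), (C10) and (C11).
\begin{itemize}
\item[(a)] If $s$ is bounded, or more generally if $B$ is bounded, then \eqref{eq:claim} holds for every $\tilde\theta\in(0,1-\tau_2)$.
\item[(b)] For arbitrary $s$, put $d_*=sn^{\tau_2}\min(s,n^{\tau_2})$. There are constants $K',C'>0$ such that $d\ge K'd_*$ implies $\PP(\QS\supseteq\cS)=1-O\{\exp(-C'n^{\tau_1})\}$.
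\end{itemize}
\end{corollary}

Part (a) gives the conclusion of \citet{nghiem} without (C8) or (C9), and for every exponent in a larger interval. Boundedness of $B$ is the fixed-design form of the bounded variance assumption in \citet{fanlv} and \citet{fansong}. Part (b) adds nothing to the original conditions. Section~\ref{sec:ex} shows that (a) does not extend to any unbounded sequence $s$ without a further condition, and that the order of $d_*$ in (b) is the best possible.

By \eqref{eq:trace}, condition (C10) rules out exponentially many covariates, whereas Theorem~\ref{thm:3} allows them. For $\eta>0$ and $p<\exp(\eta^2n/4)$, Hoeffding's inequality and a union bound give a matrix of signs with $|\bX_j^\top\bX_k|\le\eta n$ for all $j\ne k$. Then $\Lambda_d\le1+\eta d$. If $s$ is fixed, (C3) holds and $\eta$ is small enough, then (C5) holds with $\xi_0=b_0/2$, and $\eta KB\le1/2$. Any $d>2KB$ therefore gives screening consistency when $p\le e^{\delta n}$ with $\delta<\min(C,\eta^2/4)$.

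\section{Counterexamples}\label{sec:ex}

The results of this section are not used in the proofs of the theorems. They show why the original statements have to be changed when $s$ grows.

\subsection{Setup}

Let $s\to\infty$ with $s=o(n)$, let $p=n+s$, and take $n$ large. All entries of $\beps$ and $\bU$ are independent $N(0,1)$, and $\beta_{0k}=1$ for $k\le s$. Choose orthogonal vectors $\be_0,\dots,\be_{n-1}\in\mathbb{R}^n$ of squared norm $n$. Let $\pi(j)=j$ for $j\le s$, and let $\pi$ map the other $n$ indices into $\{s+1,\dots,n-1\}$, taking each value at most twice. For loadings $a_j\in[0,1]$, set
\[
\bX_j=\be_{\pi(j)}+a_j\be_0,\qquad L=a_1+\dots+a_s .
\]
Orthogonality gives
\begin{equation}\label{eq:design}
v_j=1+a_j^2,\quad \xi_j=1\{j\le s\}+La_j,\quad B=1+s+L^2,\quad
\lambda_{\max}(n^{-1}\bX^\top\bX)\le2+\sum_{j=1}^pa_j^2 .
\end{equation}
Hence (C1)--(C5) hold with $C_1=\xi_0=1$ and $C_2=2$. Condition (C8) holds, and so does (C9b) for every $\tau_1>0$. For $\tilde p\ge n$, the singular values of a standard Gaussian $n\times\tilde p$ matrix lie within $\sqrt n+x$ of $\sqrt{\tilde p}$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{davidson}. Taking $x=\sqrt n$ gives (C9a) with $c_1=16$, $c_2=4$ and $D=1/4$.

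We use three choices of loadings; those not mentioned are zero.
\begin{itemize}
\item \emph{Design I:} $a_p=1$.
\item \emph{Design II}, for given $\tau_2$ and $d\le n$: $a_k=\min\{1,(n^{\tau_2}/s)^{1/2}\}$ for $2\le k\le s$, and $a_j=20/L$ for $s<j\le s+d$.
\item \emph{Design III:} $a_k=1$ for $k\le s$.
\end{itemize}
In each design $\min_jv_j<\max_jv_j$, as the printed form of (C4) also requires.

\subsection{Results}

\begin{proposition}\label{prop:sis}
Fix $\tau_1,\tau_2>0$, and let $s\to\infty$ satisfy (C11).
\begin{itemize}
\item[(a)] Design I satisfies (C10). For large $n$ and every $d\le n$,
$\PP(\QS\not\supseteq\cS)\ge\frac12n^{-3}e^{-18n/s}$.
\item[(b)] If $d\le\min(n,d_*)$, then Design II satisfies (C10) and $\PP(\QS\supseteq\cS)\to0$.
\end{itemize}
\end{proposition}

Since $p\le2n$, the lower bound in (a) is not $O(pe^{-Cn})$ for any $C>0$. Passing to a subsequence covers every unbounded $s$. Together with Corollary~\ref{cor}, this shows that Theorem 3 of \citet{nghiem} is true for a given admissible sequence $s$ if and only if that sequence is bounded. As $B=1+s$ in Design I, part (a) also shows that the exponent $n/B$ in Theorem~\ref{thm:3} has the right order.

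Part (b) shows that more than the rate can fail. With $\tau_1=1/10$, $\tau_2=1/3$ and $s=\lceil n^{1/3}\rceil$, we have $d_*\ge n$. Even a screening set of size $n$ then misses an important covariate with probability tending to one. \citet[Example 2]{dutta} showed that unimportant covariates can outrank important ones in this way. Their equicorrelated design has largest eigenvalue of order $p$, which (C10) and (C11) exclude.

\begin{proposition}\label{prop:pms}
(a) In Design I with $s=\lceil36n/\log n\rceil$ and $r_n=n^{-1/4}$, we have $s=o(n)$ and $\lambda_n\to0$, but $\PP(\QP\supseteq\cS)\to0$.

(b) In Design III with $s=\lceil n^{1/3}\rceil$ and $r_n=sn^{-1/2}(\log n)^{1/4}$, conditions (C1)--(C7) hold, but $\PP(\QP=\cS)\to0$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

Screening consistency of SISc follows from a coordinatewise deviation bound and one count of the large true marginal covariances. The earlier argument counts the sample statistics instead. Their squared norm accumulates noise from all $p$ coordinates, which is why that argument needs both a random matrix condition and an iteration. The direct proof also shows how the guarantees depend on the size of the signal. We have assumed throughout that the variances $\sigma_j^2$ are known. They enter the proofs of the theorems only through the event $C_1/2\le V_j\le2C_2$, so estimates that preserve this event may be used in their place.

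\appendix
\section{Technical proofs}

The theorems use two textbook inequalities and no other outside result. Let the pairs $(Z_i,Z_i')$, $i=1,\dots,n$, be independent, with every $Z_i$ and $Z_i'$ being $\sigma_*$-sub-Gaussian, and let $x>0$.
\begin{itemize}
\item \emph{Hoeffding} \citep[Section 2.6]{vershynin}. For fixed weights with $\sum_iw_i^2\le nM$,
\[
\PP\Big(\Big|\sum_iw_iZ_i\Big|>nx\Big)\le2\exp\{-nx^2/(2\sigma_*^2M)\}.
\]
\item \emph{Bernstein} \citep[Lemma 2.7.7 and Theorem 2.8.1]{vershynin}. For some $c_*>0$ depending only on $\sigma_*$,
\[
\PP\Big(\Big|\sum_i(Z_iZ_i'-\EE Z_iZ_i')\Big|>nx\Big)\le2\exp\{-c_*n\min(x,x^2)\}.
\]
\end{itemize}

\begin{lemma}\label{lem:tail}
Assume (C1), (C2) and (C4). There is $c>0$, depending only on $\sigma_*,C_1,C_2$, such that for all $j$ and $0<t\le1$,
\[
\PP(|A_j-\xi_j|>t)\le6e^{-cnt^2/B},\qquad \PP(V_j\notin[C_1/2,2C_2])\le4e^{-cn}.
\]
Hence the event $E_j(t)=\{|A_j-\xi_j|\le t,\ C_1/2\le V_j\le2C_2\}$ fails with probability at most $10e^{-cnt^2/B}$.
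\end{lemma}

\begin{proof}
By \eqref{eq:model},
\[
n(A_j-\xi_j)=\bU_j^\top\bmu+\bX_j^\top\beps+\bU_j^\top\beps,\qquad
n(V_j-v_j)=2\bX_j^\top\bU_j+(\|\bU_j\|^2-n\sigma_j^2).
\]
All five terms are centered. Hoeffding's inequality applies to the three linear terms, since $\|\bmu\|^2\le nB$ and $\|\bX_j\|^2\le nC_2$. Bernstein's applies to the two quadratic terms. Take $x=t/3$ for each term of the first identity and $x=C_1/4$ for each term of the second, and use $t\le1\le B$ and $C_1\le v_j\le C_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\citet{huang} give the exact threshold at which the bridge estimate vanishes. The following cruder version is enough.

\begin{lemma}\label{lem:bridge}
Let $V_j>0$. If $2|A_j|>(V_j+1)r_n$, then $\hat\beta_j\ne0$. If $2|A_j|<\min(V_j,1)r_n$, then $\hat\beta_j=0$.
\end{lemma}

\begin{proof}
We have $h_j(0)=0$ and $h_j(r_n\operatorname{sign}A_j)=(V_j+1)r_n^2-2|A_j|r_n$, which gives the first claim. For the second, $V_jb^2\ge V_jr_n|b|$ when $|b|\ge r_n$, and $\lambda_n|b|^\alpha\ge r_n|b|$ when $|b|\le r_n$. So $h_j(b)\ge\{\min(V_j,1)r_n-2|A_j|\}|b|>0$ for $b\ne0$.
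\end{proof}

Take $t=\min(1,\xi_0/2)$. For $k\in\cS$ and large $n$, on $E_k(t)$ we have $2|A_k|\ge\xi_0>(2C_2+1)r_n$, so $\hat\beta_k\ne0$. Thus $\PP(\QP\not\supseteq\cS)\le10se^{-cnt^2/B}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Theorem~\ref{thm:1} applies, so it remains to exclude the indices $j\notin\cS$. Take $t=\min(C_1/2,1)r_n/8$. For large $n$, conditions (C3), (C6) and (C7a) give $|\xi_j|\le b_1d_0sn^{-\theta}\le t\le1$. On $E_j(t)$ we then have $2|A_j|\le4t<\min(V_j,1)r_n$, so $\hat\beta_j=0$. The probability that one of these events fails is at most $10pe^{-cnt^2/B}\to0$.

For the last assertion, (C7) makes both $s$ and $\log(2p)\le\log(2s)+\log\{2(p-s)\}$ of order $o(r_nn^{1/2})$. Hence $B=O(s)$ implies $B\log(2p)=o(nr_n^2)$. \qed

\subsection{Proof of Theorem \ref{thm:3}}\label{app:main}

Take $t=\min\{1,C_1\xi_0/(16C_2)\}$, $K=t^{-2}$ and $C=ct^2$. By Lemma~\ref{lem:tail}, all the events $E_j(t)$ hold with probability at least $1-10pe^{-Cn/B}$. Suppose that they hold and that some $k\in\cS$ is missing from $Q=\QS$. Then $|Q|=d$, and every $j\in Q$ satisfies
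\[
|A_j|=V_j|\tilde\beta_j|\ge V_j|\tilde\beta_k|=\frac{V_j}{V_k}|A_k|\ge\frac{C_1}{4C_2}\cdot\frac{\xi_0}{2}\ge2t,
\]
so that $|\xi_j|\ge t$. Summing over $Q$,
\[
dt^2\le\sum_{j\in Q}\xi_j^2=\|n^{-1}\bX_Q^\top\bmu\|^2\le\Lambda_d\,n^{-1}\|\bmu\|^2\le\Lambda_dB .
\]
This contradicts $d>K\Lambda_dB$. \qed

\subsection{Proof of Corollary \ref{cor}}

By (C10), $\Lambda_d\le c_4n^{\tau_2}$. In (a), $B$ is bounded, by \eqref{eq:B} if $s$ is. So $\Lambda_dB=O(n^{\tau_2})=o(d)$, and Theorem~\ref{thm:3} gives \eqref{eq:claim}.

For (b), conditions (C3) and (C10) give $B\le1+c_4b_1^2sn^{\tau_2}$. With \eqref{eq:B} this yields $\Lambda_dB=O(d_*)$, and with (C11) it yields $B=O(n^{1-\tau_1})$. Apply Theorem~\ref{thm:3}. The factor $p$ is polynomial in $n$ by \eqref{eq:trace}, and is absorbed by decreasing the constant in the exponent. \qed

\section{Proofs for the counterexamples}

Throughout, $n$ is large. By Lemma~\ref{lem:tail}, the event $H=\{1/2\le V_j\le4\text{ for all }j\}$ fails with probability at most $4pe^{-cn}$. Given $\by$, the variables $A_j$ are independent $N(\zeta_j,\omega^2)$, where $\zeta_j=n^{-1}\bX_j^\top\by$ and $\omega=\|\by\|/n$. The event
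\[
G=\Big\{B/(4n)\le\omega^2\le4B/n,\ \max_j|\zeta_j-\xi_j|\le1\Big\}
\]
depends only on $\by$. Its probability tends to one, because $n^{-1}\|\bmu\|^2=B-1\to\infty$, $n^{-1}\|\beps\|^2\to1$ in probability, and each $\zeta_j-\xi_j$ is $N(0,v_j/n)$.

In Design I we have $B=1+s$, so on $G$ both $|\zeta_j|\le2$ and $n^{-1/2}\le\omega\le1/2$. Bounding the normal density on $[-x,x]$ from below and above gives, on $G$,
\begin{equation}\label{eq:small}
xe^{-18n/s}\le\PP(|A_j|\le x\mid\by)\le x\sqrt n,\qquad 0<x\le1 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:sis}}

(a) By \eqref{eq:design}, the eigenvalue in (C10) is at most $3$. Let $F$ be the event that $|A_1|\le n^{-3}$ and $|A_j|>n^{-2}$ for all $j>s$. By \eqref{eq:small} and conditional independence,
\[
\PP(F\cap H)\ge\PP(G)\,n^{-3}e^{-18n/s}(1-n^{-1/2})-4pe^{-cn}\ge\tfrac12n^{-3}e^{-18n/s},
\]
where the last step uses $s\to\infty$. On $F\cap H$, all $n$ indices $j>s$ satisfy $|\tilde\beta_j|>n^{-2}/4>2n^{-3}\ge|\tilde\beta_1|$. So the first covariate is discarded.

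(b) Here $L^2\asymp s\min(s,n^{\tau_2})=d_*n^{-\tau_2}\to\infty$. The loadings therefore lie in $[0,1]$, and $\sum_ja_j^2\le n^{\tau_2}+400d/L^2=O(n^{\tau_2})$, which gives (C10). Also $B=O(sn^{\tau_2})=O(n^{1-\tau_1})$, so all the events $E_j(1)$ hold with probability tending to one. By \eqref{eq:design}, $\xi_1=1$ and $\xi_j=20$ for $s<j\le s+d$. On these events, each of those $d$ indices has $|\tilde\beta_j|\ge19/4>4\ge|\tilde\beta_1|$, and again the first covariate is discarded. \qed

\subsection{Proof of Proposition \ref{prop:pms}}

(a) On $G$, by \eqref{eq:small}, the $s$ conditionally independent events $\{|A_k|\le r_n/5\}$, $k\in\cS$, each have conditional probability at least $n^{-3/4}/5$. Since $sn^{-3/4}\to\infty$, one of them occurs with probability tending to one. On $H$, Lemma~\ref{lem:bridge} gives $\hat\beta_k=0$ for that index.

(b) The unimportant columns are orthogonal to the important ones, so (C6) holds with $\theta=1/2$. Condition (C7) holds because $r_n\to0$ and $r_nn^{1/2}=s(\log n)^{1/4}$. Since $B\ge s^2$, on $G$ we have $\omega\ge s/(2\sqrt n)$. Taking the tail on the side of $\zeta_j$,
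\[
\PP(|A_j|>3r_n\mid\by)\ge\PP\{N(0,1)>6(\log n)^{1/4}\}=n^{-o(1)}.
\]
By conditional independence, one of the $n$ indices $j>s$ has $|A_j|>3r_n$ with probability tending to one. On $H$, Lemma~\ref{lem:bridge} gives $\hat\beta_j\ne0$ for that index. \qed

\end{document}
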